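\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ox}{\overline{X}}
\newcommand{\ou}{\overline{U}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf A Tight $T^{2/3}$ Regret Bound for Bounded-Step\\
Data-Enabled Policy Optimization under Setpoint Changes}
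\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the linear quadratic tracking (LQT) problem from offline data at a linear rate and returns the same policy as the indirect method. We show that the two methods separate online. Consider any controllable plant with nondegenerate Gaussian noise and an input matrix of rank at least two, and almost any pair of setpoints. If the affine policy is updated by DeePO with bounded normalized steps, bounded iterates and a mean-square bounded state, then one setpoint change causes regret $\Omega(T^{2/3})$ over $T$ steps, and $S\ll T$ changes can cause regret $\Omega(S^{1/3}T^{2/3})$. This holds for every zero-mean probing strategy, even with exact gradients. Given a stabilizing initial policy, we prove a matching upper bound for changes separated by a dwell time of order $(T/S)^{2/3}$, which the hard instances satisfy. On the same instances, indirect policy gradient has regret $O(\sqrt{T\log T}+S)$, and DeePO with a square-root covariance parameterization has regret $O(\sqrt{(S+\log T)T})$.
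\end{abstract}

\section{Introduction}

A controller can be learned from data \emph{indirectly}, through an identified model, or \emph{directly} \cite{depersis}. For linear quadratic problems the two routes often end at the same controller \cite{dorfler}. An adaptive controller, however, has time for only a few optimization steps per sample, and its own inputs produce its data. Its performance then depends on the route as well as on the endpoint.

Data-enabled policy optimization (DeePO) \cite{deepo,pgac} is a direct adaptive method for the linear quadratic regulator (LQR). It parameterizes the policy by the sample covariance of the data. Kang, Zhao and You \cite{kzy} carried it over to setpoint linear quadratic tracking (LQT) with offline data. They showed that a DeePO step is a model-based gradient step multiplied by a data matrix $M$, and they deduced linear convergence for stepsizes of order $1/\|M\|$. They left online data and time-varying references for future work. Kang and You \cite{ky} later analyzed an online algorithm for a reference-decoupled cost, again with stepsizes of order $1/\|M\|$. Their guarantee assumes that the signal-to-noise ratio dominates the condition number of $M$.

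These results are upper bounds for a given level of excitation, and excitation has a cost. The lower bounds that account for this cost in adaptive LQR are of order $\sqrt T$ \cite{sf,cck,zs}. They are statistical and apply to direct and indirect methods alike. To our knowledge, no larger regret lower bound was known for DeePO.

We show that the covariance parameterization has a larger cost of its own. If the average regret is $\eps$, the data have variance $O(\eps)$ in the directions that the optimal policy leaves unexcited, as observed in \cite{sf,zs}. The matrix $M$ \emph{squares} this variance. A larger stepsize could undo a uniform shrinkage of $M$, but in tracking the feedforward term keeps one eigenvalue of $M$ of order one. The policy therefore needs about $\eps^{-2}$ steps to follow a new setpoint, and balancing $\eps T$ against $S\eps^{-2}$ gives $S^{1/3}T^{2/3}$. A proof must also handle the new excitation and the rotation of $M$ caused by the transient itself. Our contributions are the following.
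\begin{itemize}
\item We prove an $\Omega(S^{1/3}T^{2/3})$ regret lower bound for the update of \cite{kzy}, run online with $S\ll T$ setpoint changes. It holds for every controllable plant with nondegenerate Gaussian noise and input rank at least two, and for almost every pair of setpoints. It allows any zero-mean probing and any gradient estimate, provided that the normalized steps, the policies and the mean-square state are bounded.
\item We prove a matching upper bound, without logarithmic loss, under a dwell time of order $(T/S)^{2/3}$. The algorithm starts from a stabilizing policy and takes one step per sample. Its indirect counterpart has regret $O(\sqrt{T\log T}+S)$, so the two methods are polynomially separated already for $S=1$.
\item We show that parameterizing by the square root of the covariance lowers the regret to $O(\sqrt{(S+\log T)T})$ under a dwell time of order $\sqrt{T/S}$. For this variant we prove the lower bound $\Omega(\sqrt{ST})$.
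\end{itemize}

Section II formulates the problem. Section III proves the lower and upper bounds. Section IV works out an example, and Section V concludes. Auxiliary lemmas are proved in the Appendix.

\textbf{Notation.} The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\smin(\cdot)$ is the least singular value. We write $(u,x)$ for a stacked column vector. Positive constants $c,C$ may change from line to line. They never depend on the parameters $T,S,h,t_0,\Gamma$ introduced below.

\section{Data-driven formulation of LQT with setpoint changes}

This section defines the regret, recalls the DeePO update, and specifies the online schemes that the lower bound covers.

\subsection{The model-based LQT problem and the regret}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Throughout, $(A,B)$ is controllable and the $w_t\sim\cN(0,W)$ are i.i.d.\ with $W\succ0$. Put $F=[B~A]$, $d_t=(u_t,x_t)$ and $z_t=(x_t,1)$. A policy $\theta=[K~l]$ applies $u_t=\theta z_t$. It is \emph{stabilizing} if $A+BK$ is Schur stable.

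Fix a finite set of \emph{tasks}. Task $i$ has a setpoint $\delta_i$, weights $Q_i,R_i\succ0$, and the stage cost
$$c_i(x,u)=(x-\delta_i)^\top Q_i(x-\delta_i)+u^\top R_iu .$$
Let $J_i(\theta;F)$ be the average cost of a stabilizing policy and $J_i^*$ its minimum. Let $P_i$ be the stabilizing solution of the Riccati equation and $H_i=R_i+B^\top P_iB$. The optimal policy $\theta_i^*=[K_i^*~l_i^*]$ is \cite{lewis}
\begin{equation}\label{opt}
\begin{aligned}
K_i^*&=-H_i^{-1}B^\top P_iA,\\
l_i^*&=H_i^{-1}B^\top(I-A-BK_i^*)^{-\top}Q_i\delta_i .
\end{aligned}
\end{equation}
Its relative value function $V_i$ is quadratic. With $z=(x,1)$, it satisfies
\begin{multline}\label{bellman}
c_i(x,u)-J_i^*+\bE V_i(Ax+Bu+w)-V_i(x)\\
=\|H_i^{1/2}(u-\theta_i^*z)\|^2 .
\end{multline}

A \emph{schedule} is a deterministic sequence of tasks $i_0,\dots,i_{T-1}$, and the controller knows $i_t$ at time $t$. A \emph{switch} occurs at $t$ if $i_t\ne i_{t-1}$. The schedule has \emph{dwell time} $h$ if its switches are at least $h$ steps apart. Define
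\begin{align*}
\Reg_T&=\sum_{t<T}\bE\big[c_{i_t}(x_t,u_t)-J_{i_t}^*\big],\\
\cD_T&=\sum_{t<T}\bE\|u_t-\theta_{i_t}^*z_t\|^2 .
\end{align*}
Suppose that there are at most $S$ switches, where $S\ge1$, and that $\bE\|x_t\|^2\le b$ for $t\le T$. When \eqref{bellman} is summed over time, the value functions telescope between switches. Hence, with constants depending on $b$,
\begin{equation}\label{regD}
c\,\cD_T-CS\le\Reg_T\le C\,\cD_T+CS .
\end{equation}

\subsection{Covariance parameterization and the DeePO update}

At time $t$, let $D_0=[d_0~\cdots~d_{t-1}]$, $X_1=[x_1~\cdots~x_t]$ and $\Lambda_t=D_0D_0^\top/t$. If $\Lambda_t\succ0$, the least-squares model is $\hF_t=X_1D_0^\top(D_0D_0^\top)^{-1}$. For $q\in\{0,1,2\}$, parameterize the policy by $\xi$ through
\begin{equation}\label{param}
\begin{bmatrix}K&l\\ I_n&0\end{bmatrix}=\Lambda_t^{q/2}\xi,\qquad
\Lambda_t^{q/2}=:\begin{bmatrix}\ou_0\\ \ox_0\end{bmatrix}.
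\end{equation}
With $\ox_1=X_1D_0^\top\Lambda_t^{q/2-1}/t$, the data-based closed loop is $x^+=\ox_1\xi z+w$, $u=\ou_0\xi z$. Denote its average cost by $J_i(\xi)$. The projected gradient step is
\begin{equation}\label{step}
\xi^+=\xi-\eta\,\Pi\,\nabla_\xi J_i(\xi),
\end{equation}
where $\Pi$ is the orthogonal projector onto $\ker\ox_0$.

The case $q=2$ is the DeePO method of \cite{kzy}. The case $q=0$ is indirect policy gradient, as in \cite{pgac}. We call $q=1$ the \emph{square-root parameterization}. Square-root factors of data covariances also appear in data-driven predictive control \cite{bcf}.

For $\Lambda\succeq0$, define the symmetric $m\times m$ matrix $\cM_q(\Lambda)$ as the Schur complement
\begin{equation}\label{schur}
v^\top\cM_q(\Lambda)v=\min_{p\in\mathbb R^n}\,(v,p)^\top\Lambda^q(v,p),
\end{equation}
and put $M_t=\cM_q(\Lambda_t)$. For $q=2$, the next lemma restates \cite[Lemma 3]{kzy} together with a bound from \cite{ky}.

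\begin{lemma}[Equivalent update]\label{lem:equiv}
If $\Lambda_t\succ0$ and $\theta$ stabilizes $\hF_t$, then \eqref{step} is the update
$$\theta^+=\theta-\eta M_t\nabla J_i(\theta;\hF_t).$$
Moreover, $\smin(\Lambda_t)^qI\preceq M_t\preceq\|\Lambda_t\|^qI$.
\end{lemma}

\begin{proof}
We have $\ox_1=\hF_t\Lambda_t^{q/2}$. Hence $J_i(\xi)=J_i(\ou_0\xi;\hF_t)$ on the affine set $\ox_0\xi=[I_n~0]$, and the projected gradient is $\Pi\ou_0^\top\nabla J_i(\theta;\hF_t)$. Multiply \eqref{step} by $\ou_0$ and note that
$$v^\top\ou_0\Pi\ou_0^\top v=\min_p\|\ou_0^\top v+\ox_0^\top p\|^2=v^\top M_tv.$$
The bounds on $M_t$ follow from \eqref{schur}.
\end{proof}

\subsection{Online policy optimization for LQT}

Online DeePO \cite{deepo,ky} re-expresses the current policy in the new covariance at each time, takes the step \eqref{step}, and adds a probing signal to the input. The lower bound covers the following larger class.

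Let $\cF_t$ contain the history up to $x_t$, together with the policy $\theta_t$ and all earlier policies. The noise $w_t$ is independent of $\cF_t$ and $u_t$.

\begin{definition}\label{def:adm}
Let $b,\Gamma\ge1$. A control scheme is \emph{$(q,b,\Gamma)$-admissible} on a schedule if:
\begin{enumerate}
\item[(i)] $u_t$ is square integrable and $\bE[u_t\mid\cF_t]=\theta_tz_t$;
\item[(ii)] $\bE\|x_t\|^2\le b$ for all $t\le T$;
\item[(iii)] with probability at least $3/4$, for all $T/4\le t<T$ we have $\|\theta_t\|\le b$ and, for some matrix $G_t$,
\begin{equation}\label{adm}
\begin{gathered}
\theta_t=\theta_{t-1}-M_tG_t,\\
\|G_t\|\min\{1,\|M_t\|\}\le\Gamma .
\end{gathered}
\end{equation}
\end{enumerate}
\end{definition}

Condition (i) allows any adaptive probing with zero conditional mean. If the gradients are bounded, then \eqref{adm} holds with $\Gamma=O(1)$ for bounded stepsizes and for the normalized stepsizes $\eta_t=O(1/\|M_t\|)$ of \cite{kzy,ky}. Taking $N$ such steps per sample gives $\Gamma=O(N)$. The matrix $G_t$ need not be a gradient, and it may be chosen with full knowledge of the plant and the schedule.

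\section{Regret of data-enabled policy optimization for LQT}

We first describe $M_t$ when the data come from nearly optimal operation. We then derive the lower bound and give an algorithm that attains it.

\subsection{The scaling matrix under nearly optimal operation}

The lower bound uses two tasks, labeled $0$ and $1$.

\begin{assumption}\label{ass}
We have $l_0^*\neq0$, and some column of $\theta_1^*-\theta_0^*$ is not a multiple of $l_0^*$.
\end{assumption}

If the tasks share their weights, this says that $l_0^*$ and $l_1^*$ are linearly independent. The linear map $\delta\mapsto l^*$ in \eqref{opt} has the same rank as $B$. Thus, if $\operatorname{rank}B\ge2$, Assumption \ref{ass} holds for almost every pair $(\delta_0,\delta_1)$.

Let $\Lambda^\circ$ be the stationary value of $\bE d_td_t^\top$ under $\theta_0^*$, and let $\Psi^\circ$ be the orthogonal projector onto $(l_0^*)^\perp$. Under $\theta_0^*$ we have $(v,p)^\top d_t=(K_0^{*\top}v+p)^\top x_t+v^\top l_0^*$. Since $W\succ0$, it follows that
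\begin{equation}\label{ker}
\ker\Lambda^\circ=\{(v,-K_0^{*\top}v):v\perp l_0^*\}.
\end{equation}

\begin{lemma}[One fast direction]\label{lem:spec}
Let $q\in\{1,2\}$ and let Assumption \ref{ass} hold. There is $\varrho_0>0$ such that the following statements hold on the set of $\Lambda\succeq0$ with $\|\Lambda-\Lambda^\circ\|\le\varrho_0$.
\begin{enumerate}
\item[(a)] The largest eigenvalue of $\cM_q(\Lambda)$ is simple and at least $c$.
\item[(b)] The orthogonal projector $\Psi(\Lambda)$ onto the span of the other eigenvectors is Lipschitz in $\Lambda$, and $\Psi(\Lambda^\circ)=\Psi^\circ$.
\item[(c)] If $y^\top\Lambda y\le\eps\|y\|^2$ for all $y\in\ker\Lambda^\circ$, then $\|\Psi(\Lambda)\cM_q(\Lambda)\|\le C\eps^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{ker}, $\ker\Lambda^\circ$ contains no nonzero vector $(0,p)$. Hence the lower right $n\times n$ block of $(\Lambda^\circ)^q$ is positive definite, and the Schur complement $\cM_q$ extends smoothly to all symmetric matrices near $\Lambda^\circ$. By \eqref{schur} and \eqref{ker}, the kernel of $\cM_q(\Lambda^\circ)$ is $(l_0^*)^\perp$. So $\cM_q(\Lambda^\circ)$ is a positive multiple of $l_0^*l_0^{*\top}$. A simple eigenvalue and its projector depend smoothly on the matrix, which proves (a) and (b).

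Let $\cY$ be the span of the eigenvectors of $\Lambda$ for its $m-1$ smallest eigenvalues. It equals $\ker\Lambda^\circ$ at $\Lambda=\Lambda^\circ$ and varies continuously nearby. After shrinking $\varrho_0$, we therefore have $\|y\|\le C\|v\|$ for all $y=(v,p)\in\cY$. Under the hypothesis of (c), the Courant--Fischer theorem places these $m-1$ eigenvalues in $[0,\eps]$. Thus
$$v^\top\cM_q(\Lambda)v\le y^\top\Lambda^qy\le C\eps^q\|v\|^2$$
on an $(m-1)$-dimensional space of vectors $v$. By Courant--Fischer again, the second largest eigenvalue of $\cM_q(\Lambda)$ is at most $C\eps^q$. This is (c).
\end{proof}

\subsection{The regret lower bound}

The next lemma turns an error in the policy into an error in the input. Its proof is in the Appendix.

\begin{lemma}[Small-ball bound]\label{lem:ball}
For $\Delta>0$ and $\beta\ge1$ there is $a>0$, depending only on $\Delta,\beta,W$, with the following property. If $x$ is Gaussian with any mean and covariance $W$, $z=(x,1)$, and $N$ is a fixed matrix with $\|N\|\ge\Delta/2$, then
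$$\bP(\|z\|\le\beta,\ \|Nz\|\le a)\le1/20 .$$
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\in\{1,2\}$ and let Assumption \ref{ass} hold. Let $S,h,t_1$ be positive integers with $T/2\le t_1\le T-Sh$. Consider the schedule that starts with task $0$ and switches between tasks $0$ and $1$ at the times $t_k=t_1+(k-1)h$, $k=1,\dots,S$. Every scheme that is $(q,b,\Gamma)$-admissible on this schedule satisfies
\begin{equation}\label{lower}
\Reg_T\ge cS\min\Big\{h,\ \frac1\Gamma\Big(\frac{T}{Sh}\Big)^q\Big\}-CS,
\end{equation}
where $c,C$ depend only on $A,B,W$, the two tasks and $b$.
\end{theorem}

\begin{proof}
By \eqref{regD}, it suffices to prove \eqref{lower} for $\cD_T$. This quantity is nondecreasing in the horizon, and $t_1+Sh\ge T/2$. We may therefore truncate the horizon and assume that $T=t_1+Sh$, with condition (iii) available for $T/2\le t<T$.

Put $\eps=Sh/T$. We will fix a small constant $\varrho\le\varrho_0$ and then a small constant $\eps_0\le1/4$. If $\eps>\eps_0$, the minimum in \eqref{lower} is at most $\eps_0^{-q}$, and the claim follows from $\cD_T\ge0$. The claim is also immediate if $\cD_T>Sh$. Assume from now on that
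$$\eps\le\eps_0,\qquad \cD_T\le Sh .$$
In particular, $T\ge1/\eps_0$. The constants in Steps 1 and 2 do not depend on $\varrho$ or $\eps_0$.

\emph{Step 1: the covariance stays close to $\Lambda^\circ$.}
Let $\tilde u_t=u_t-\theta_0^*z_t$. Task $1$ is active for at most $Sh$ steps, so
$$\sum_{t<T}\bE\|\tilde u_t\|^2\le2\cD_T+2(1+b)\|\theta_1^*-\theta_0^*\|^2Sh .$$
By Markov's inequality, with probability at least $19/20$,
\begin{equation}\label{energy}
\sum_{t<T}\|\tilde u_t\|^2\le C\eps T .
\end{equation}

Let $x_t^\circ$, $d_t^\circ$ and $\Lambda_t^\circ$ be generated by the fixed policy $\theta_0^*$ from the same noise and initial state. By the ergodic theorem, $\Lambda_t^\circ\to\Lambda^\circ$ almost surely. Thus, if $\eps_0$ is small, with probability at least $19/20$,
\begin{equation}\label{erg}
\|\Lambda_t^\circ-\Lambda^\circ\|\le\varrho/2\quad\text{for all }t\ge T/2 .
\end{equation}
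Let $\cE$ be the event on which \eqref{energy}, \eqref{erg} and the bounds in condition (iii) all hold. Then $\bP(\cE)\ge13/20$.

The difference $x_t-x_t^\circ$ is the state of the stable system $A+BK_0^*$ driven by $B\tilde u_t$. Hence $\sum_{t<T}\|d_t-d_t^\circ\|^2\le C\eps T$ on $\cE$. The Cauchy--Schwarz inequality gives $\|\Lambda_t-\Lambda_t^\circ\|\le C\sqrt\eps$ for $T/2\le t\le T$. For small $\eps_0$ we obtain, on $\cE$,
\begin{equation}\label{near}
\|\Lambda_t-\Lambda^\circ\|\le\varrho\quad\text{for }T/2\le t\le T .
\end{equation}
If $y=(v,p)\in\ker\Lambda^\circ$, then $y^\top d_s=v^\top\tilde u_s$ by \eqref{ker}. So \eqref{energy} gives $y^\top\Lambda_ty\le C\eps\|y\|^2$ for the same $t$. Write $\Psi_t=\Psi(\Lambda_t)$. Lemma \ref{lem:spec}(a) and \eqref{adm} give $\|G_t\|\le C\Gamma$. Lemma \ref{lem:spec}(c) then gives
\begin{equation}\label{slow}
\|\Psi_t(\theta_t-\theta_{t-1})\|\le C\Gamma\eps^q\quad\text{for }T/2\le t<T .
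\end{equation}

\emph{Step 2: the slow subspace barely rotates.}
Let $t_-=t_1-h$, so that $T-t_-\le2\eps T\le T/2$. We have $\Lambda_j-\Lambda_{j-1}=(d_{j-1}d_{j-1}^\top-\Lambda_{j-1})/j$. On $\cE$, \eqref{near} yields
$$\sum_{j=t_-}^{T-1}\|d_j\|^2=T\tr\Lambda_T-t_-\tr\Lambda_{t_-}\le C(\varrho+\eps)T .$$
Together with Lemma \ref{lem:spec}(b), this bounds the total variation of the projector:
\begin{equation}\label{tv}
\sum_{j=t_-+1}^{T}\|\Psi_j-\Psi_{j-1}\|\le C(\varrho+\eps).
\end{equation}
For $t_-\le s<t<T$, summation by parts gives
\begin{multline*}
\Psi_t\theta_t-\Psi_s\theta_s\\
=\sum_{j=s+1}^t\big[\Psi_j(\theta_j-\theta_{j-1})+(\Psi_j-\Psi_{j-1})\theta_{j-1}\big].
\end{multline*}
Now use \eqref{slow}, \eqref{tv}, $\|\theta_j\|\le b$ and $\|\Psi_j-\Psi^\circ\|\le C\varrho$. There is a constant $C_1$ such that, on $\cE$,
\begin{equation}\label{frozen}
\|\Psi^\circ(\theta_t-\theta_s)\|\le C_1\big(\Gamma\eps^q(t-s)+\varrho+\eps\big).
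\end{equation}

\emph{Step 3: a nearly constant policy cannot serve both tasks.}
Let $\Delta=\|\Psi^\circ(\theta_1^*-\theta_0^*)\|$, which is positive by Assumption \ref{ass}. Put $\beta=\sqrt{20(1+b)}$, take $a$ from Lemma \ref{lem:ball}, and put $\kappa=a/(2\beta)$. Choose $\varrho$, and then $\eps_0$, to be at most $\kappa/(4C_1)$ and to meet the earlier requirements. Let
$$\tau=\Big\lfloor\min\Big\{\frac h2,\ \frac{\kappa}{4C_1\Gamma\eps^q}\Big\}\Big\rfloor .$$
The right side of \eqref{frozen} is at most $\kappa$ whenever $t-s\le2\tau$. It remains to prove $\cD_T\ge cS\tau$, and we may assume $\tau\ge1$.

Consider the $S\tau$ pairs $(s,t)$ with $t_k-\tau\le s<t_k$ for some $k$ and $t=s+\tau$. They are disjoint because $2\tau\le h$. Each pair has $i_s\ne i_t$ and $t_-\le s-1<t<T$. Fix a pair and put
$$N_j=\Psi^\circ(\theta_{s-1}-\theta_{i_j}^*),\qquad j\in\{s,t\}.$$
Since $\|N_s-N_t\|=\Delta$, one of these matrices has norm at least $\Delta/2$. Conditionally on $\cF_{j-1}$ and $u_{j-1}$, the matrix $N_j$ is fixed and $x_j$ is Gaussian with covariance $W$. By Markov's inequality and Lemma \ref{lem:ball}, each of the four events
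\begin{gather*}
\{\|z_j\|>\beta\},\\
\{\|N_j\|\ge\Delta/2,\ \|z_j\|\le\beta,\ \|N_jz_j\|\le a\},
\end{gather*}
with $j\in\{s,t\}$, has probability at most $1/20$. So, with probability at least $9/20$, the event $\cE$ occurs and none of these four does. In that case, since $t-(s-1)\le2\tau$, some $j\in\{s,t\}$ satisfies
\begin{align*}
\|(\theta_j-\theta_{i_j}^*)z_j\|&\ge\|N_jz_j\|-\|\Psi^\circ(\theta_j-\theta_{s-1})\|\,\|z_j\|\\
&\ge a-\kappa\beta=a/2 .
\end{align*}
Condition (i) and Jensen's inequality give $\bE\|u_j-\theta_{i_j}^*z_j\|^2\ge\bE\|(\theta_j-\theta_{i_j}^*)z_j\|^2$ for every $j$. Summing over the pairs yields $\cD_T\ge9a^2S\tau/80$.
\end{proof}

Take $q=2$, $S=1$ and $h=\lceil(T^2/\Gamma)^{1/3}\rceil$. Theorem \ref{thm:lower} shows that one permanent switch at time $\lceil T/2\rceil$ already costs
\begin{equation}\label{single}
\Reg_T\ge c\,\Gamma^{-1/3}T^{2/3}-C .
\end{equation}
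Regret $O(\sqrt T)$ therefore requires $\Gamma=\Omega(\sqrt T)$. No fixed number of bounded steps per sample is enough.

\subsection{The matching upper bound}

The following algorithm does not know $(A,B)$ or the future tasks. Its inputs are $q$, the horizon $T$, a stabilizing policy $\theta^0$, a probing length $t_0$ and a stepsize $\eta$. As in \cite{kzy}, the cost is evaluated with the known covariance $W$.

\smallskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For $t<t_0$, set $\theta_t=\theta^0$ and apply $u_t=\theta^0z_t+e_t$ with independent $e_t\sim\cN(0,I_m)$.
\item For $t\ge t_0$, set $e_t=0$. Obtain $\theta_t$ from $\theta_{t-1}$ by one step \eqref{step} for task $i_t$ with stepsize $\eta/\|M_t\|$. Apply $u_t=\theta_tz_t$.
\item If at some $t\ge t_0$ the step is undefined or $\max\{\|x_t\|,\|\theta_t\|\}>T$, apply $\theta^0$ instead from time $t$ on.
\end{enumerate}
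\smallskip

The step is undefined if $\Lambda_t$ is singular or the data-based closed loop is unstable. The fallback, borrowed from \cite{cck}, only serves to bound the expectation on a rare event.

The bound in \cite[Theorem 3]{ky} accumulates the estimation error at every step, which is too costly when the contraction is slow. We accumulate the \emph{increments} of the estimate instead, because their squares are summable. This needs two lemmas, both proved in the Appendix. For a model $F'$, write
$$f_i(\theta;F')=\big(J_i(\theta;F')-\min J_i(\cdot\,;F')\big)^{1/2}.$$

\begin{lemma}[Uniform landscape]\label{lem:land}
The sublevel sets of $f_i(\cdot\,;F)$ are compact. For each compact set $\cC$ of stabilizing policies there are $r\in(0,1]$ and $L\ge1$ with the following property. Let $\theta$ be within distance $r$ of $\cC$, and let $F',F''$ be within distance $r$ of $F$. Then $\theta$ stabilizes $F'$. For every task $i$, the gradient and Hessian of $J_i(\cdot\,;F')$ at $\theta$ are bounded by $L$ with respect to the Frobenius norm, and
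\begin{align}
\|\theta-\theta_i^*\|&\le Lf_i(\theta;F),\label{growth}\\
f_i(\theta;F')&\le L\|\nabla J_i(\theta;F')\|_F,\label{pl}\\
|f_i(\theta;F')-f_i(\theta;F'')|&\le L\|F'-F''\|.\label{lip}
\end{align}
\end{lemma}

Let $Z_t=t\Lambda_t$. For $t_0\le t<T$, define
$$\omega_t=\min\big\{\|Z_{t+1}^{-1}d_t\|^2,\ (t_0\log T)^{-1}\big\},$$
with $\omega_t=0$ if $Z_{t+1}$ is singular.

\begin{lemma}[Concentration]\label{lem:conc}
Let $T$ be large and $\sqrt T\le t_0<T$. With probability at least $1-4T^{-10}$, Algorithm 1 satisfies the following bounds for all intervals $\mathcal I\subset[0,T)$ and all $t_0\le t\le T$:
\begin{gather}
\sum_{s\in\mathcal I}(\|w_s\|^2+\|e_s\|^2)\le C(|\mathcal I|+\log T),\label{e1}\\
Z_{t_0}\succeq c\,t_0I,\label{e2}\\
\begin{aligned}
\Big\|\sum_{s<t}w_sd_s^\top&(I+Z_t)^{-1/2}\Big\|^2\\
&\le C\big(\log\det(I+Z_t)+\log T\big),
\end{aligned}\label{e3}\\
\sum_{s=t_0}^{t-1}\omega_s\|w_s\|^2\le C\sum_{s=t_0}^{t-1}\omega_s+\frac C{t_0}.\label{e4}
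\end{gather}
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix the plant, the tasks and a stabilizing $\theta^0$. There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0]$ there are constants $C_0,C,b_0\ge1$ with the following property. Let $q\in\{0,1,2\}$, $S\ge1$, $T$ be large, $\sqrt T\le t_0<T$, and
\begin{equation}\label{dwell}
\min\{t_0,h\}\ge C_0(T/t_0)^q .
\end{equation}
On every schedule with at most $S$ switches and dwell time $h$, Algorithm 1 is $(q,b_0,1)$-admissible and
\begin{equation}\label{upper}
\Reg_T\le C\Big(t_0+S\Big(\frac T{t_0}\Big)^q+\frac{T\log T}{t_0}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: policy sets and state bounds.}
Let $\cC_0=\{\theta^0\}\cup\bigcup_i\{f_i(\cdot\,;F)\le1\}$. For $k=1,2$, let
\begin{align*}
a_k&=\max_i\max_{\theta\in\cC_{k-1}}f_i(\theta;F),\\
\cC_k&=\bigcup_i\{f_i(\cdot\,;F)\le a_k+1\}.
\end{align*}
These sets are compact, and $\cC_0\subset\cC_1\subset\cC_2$. Take $r,L$ from Lemma \ref{lem:land} for $\cC_2$, and require $\eta_0\le r/L$.

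We use the sequential stability argument of \cite{ckm}. Put $A_K=A+BK$ and let $Y_K=I+A_K^\top Y_KA_K$. On $\cC_2$, the matrix $Y_K\succeq I$ is bounded and Lipschitz in $K$. Hence
$$A_K^\top Y_{K'}A_K\preceq(1+C\|K'-K\|)(1-c)Y_K .$$
Choose $\eta_0$ so small that this factor is at most $\chi^2$, for some $\chi\in(0,1)$, whenever $\|K'-K\|\le\eta_0L$. Define
$$\zeta_t=1+\|e_t\|+\sum_{s<t}\chi^{t-s}(\|w_s\|+\|e_s\|).$$
If $\theta_0,\dots,\theta_{t-1}$ lie in $\cC_2$ and have increments at most $\eta L$, then
\begin{equation}\label{env}
\|z_t\|\le C\zeta_t,\qquad\|d_s\|\le C\zeta_s\quad(s<t).
\end{equation}
We have $\bE\zeta_t^2\le C$. Also, \eqref{e1} and Minkowski's inequality give, for every interval $\mathcal I$,
\begin{equation}\label{zeta}
\sum_{s\in\mathcal I}\zeta_s^2\le C(|\mathcal I|+\log T).
\end{equation}

In Steps 2 and 3 we work on the event of Lemma \ref{lem:conc}. We show by induction that the fallback is never used, and that the policies stay in $\cC_2$ with increments at most $\eta L$. This holds before time $t_0$. Suppose that it holds before a time $t\ge t_0$.

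\emph{Step 2: error and increments of the estimate.}
By \eqref{e2}, \eqref{env} and \eqref{zeta},
\begin{equation}\label{lam}
c(t_0/T)I\preceq\Lambda_j\preceq CI\qquad(t_0\le j\le t).
\end{equation}
We have $\hF_j-F=\sum_{s<j}w_sd_s^\top Z_j^{-1}$ and $Z_j\succeq c\,t_0I\succeq I$. Thus \eqref{e3} gives
\begin{equation}\label{alpha}
\|\hF_j-F\|\le\alpha:=C\sqrt{(\log T)/t_0}\qquad(t_0\le j\le t).
\end{equation}
For $t_0\le j<t$, the recursive least-squares formula is
$$\hF_{j+1}-\hF_j=\big(w_j-(\hF_j-F)d_j\big)d_j^\top Z_{j+1}^{-1}.$$
Here $\|d_j\|^2\le C\log T$ and $t_0\ge\sqrt T$. For large $T$ it follows that $\|(\hF_j-F)d_j\|\le1$ and $\omega_j=\|Z_{j+1}^{-1}d_j\|^2$. By the Sherman--Morrison formula,
$$\omega_j\le\frac{\|Z_j^{-1}d_j\|^2}{1+d_j^\top Z_j^{-1}d_j}=\tr Z_j^{-1}-\tr Z_{j+1}^{-1}.$$
Hence $\sum_{j=t_0}^{t-1}\omega_j\le C/t_0$, and \eqref{e4} yields
\begin{equation}\label{qv}
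\sum_{j=t_0+1}^{t}\|\hF_j-\hF_{j-1}\|^2\le C/t_0 .
\end{equation}

\emph{Step 3: contraction and invariance.}
For large $T$ we have $\alpha\le r$. So the step at time $t$ is defined, and its length is at most $\eta L\le r$. By \eqref{env} and \eqref{zeta}, the fallback is not triggered.

Write $i=i_t$, $g=\nabla J_i(\theta_{t-1};\hF_t)$ and $\overline M=M_t/\|M_t\|$. Lemma \ref{lem:equiv} and \eqref{lam} give $c(t_0/T)^qI\preceq\overline M\preceq I$. Since $\eta L\le1$ and $\overline M^2\preceq\overline M$, the Hessian bound gives
$$J_i(\theta_t;\hF_t)\le J_i(\theta_{t-1};\hF_t)-\tfrac\eta2\tr(g^\top\overline Mg).$$
By \eqref{pl}, with $\nu=c\eta(t_0/T)^q\in(0,1)$,
\begin{equation}\label{contract}
f_i(\theta_t;\hF_t)\le(1-\nu)f_i(\theta_{t-1};\hF_t).
\end{equation}

The switches divide $[t_0,T)$ into segments. Let $s(t)$ be the first time of the segment that contains $t$. Iterate \eqref{contract} along this segment, and use \eqref{lip} and \eqref{alpha}. This gives
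\begin{multline}\label{track}
f_i(\theta_t;F)\le(1-\nu)^{t-s(t)+1}f_i(\theta_{s(t)-1};F)\\
+Ly_t+2L\alpha,
\end{multline}
where $y_t=\sum_{j=t_0+1}^t(1-\nu)^{t-j}\|\hF_j-\hF_{j-1}\|$. By the Cauchy--Schwarz inequality and \eqref{qv},
\begin{equation}\label{y}
y_t^2\le\frac1\nu\sum_{j=t_0+1}^t(1-\nu)^{t-j}\|\hF_j-\hF_{j-1}\|^2\le\frac C{\nu t_0}.
\end{equation}
No constant so far depends on $C_0$. By \eqref{dwell}, both $\nu t_0$ and $\nu h$ are at least $c\eta C_0$. Choose $C_0$, and then $T$, so large that
$$\nu t_0\ge1,\quad Ly_t+2L\alpha\le\tfrac12,\quad(1-\nu)^ha_2\le\tfrac12 .$$

The first segment starts from $\theta^0\in\cC_0$, so by \eqref{track} its policies lie in $\cC_1$. If a later segment starts from a policy in $\cC_1$, then its policies lie in $\cC_2$. If such a segment is followed by a switch, it has length at least $h$, so it ends in $\cC_0\subset\cC_1$. Thus every segment up to time $t$ starts from $\cC_1$, and $\theta_t\in\cC_2$. This closes the induction and proves condition (iii) with $\Gamma=1$.

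\emph{Step 4: summation.}
On the event of Lemma \ref{lem:conc}, the bounds \eqref{growth}, \eqref{env} and \eqref{track} give, for $t\ge t_0$,
$$\|u_t-\theta_{i_t}^*z_t\|^2\le C\big((1-\nu)^{t-s(t)}+\alpha^2+y_t^2\big)\zeta_t^2 .$$
The first two terms in parentheses are deterministic. They contribute at most $C(S/\nu+T\alpha^2)$ to $\cD_T$. For the third term, \eqref{zeta} and summation by parts give
$$\sum_{t=j}^{T-1}(1-\nu)^{t-j}\zeta_t^2\le C(\nu^{-1}+\log T).$$
By \eqref{qv}, the first inequality in \eqref{y}, and $\nu t_0\ge1$, we get $\sum_ty_t^2\zeta_t^2\le C(\nu^{-1}+\log T)$. The times $t<t_0$ contribute at most $Ct_0$.

On every sample path, the fallback ensures that
$$\|x_t\|+\|u_t\|\le C\big(T^2+\max_{s<T}(\|w_s\|+\|e_s\|)\big).$$
The fourth moments of $x_t$ and $u_t$ are therefore $O(T^8)$. By the Cauchy--Schwarz inequality, the exceptional event of probability $4T^{-10}$ adds $O(1/T)$ to each second moment. Together with \eqref{env}, this proves condition (ii), and condition (i) holds by construction. We have shown that
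$$\cD_T\le C(t_0+S/\nu+T\alpha^2).$$
Now \eqref{regD} gives \eqref{upper}.
\end{proof}

\subsection{Tight rates and the separation}

Fix $\theta^0$ and $\eta$ as in Theorem \ref{thm:upper}, and fix constants $\mu\ge C_0$, $b\ge b_0$ and $\Gamma\ge1$. Consider the schedules with at most $S$ switches and dwell time
$$h_q=\big\lceil\mu\,(T/S)^{q/(q+1)}\big\rceil .$$
Let $\Reg^{(q)}(S,T)$ be the infimum of the worst-case regret over these schedules, taken over the schemes that are $(q,b,\Gamma)$-admissible on all of them.

\begin{corollary}\label{cor}
Suppose that two of the tasks satisfy Assumption \ref{ass}, that $S\ge1$, and that $T/S$ is sufficiently large. Then
\begin{align*}
\Reg^{(2)}(S,T)&=\Theta\big(S^{1/3}T^{2/3}\big),\\
\Reg^{(1)}(S,T)&=\Omega\big(\sqrt{ST}\big)\text{ and }O\big(\sqrt{(S+\log T)T}\big),\\
\Reg^{(0)}(S,T)&=O\big(\sqrt{T\log T}+S\big).
\end{align*}
The implied constants do not depend on $S$ or $T$. Algorithm 1 attains all three upper bounds.
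\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem \ref{thm:lower} with $h=h_q$ and $t_1=\lceil T/2\rceil$. Both terms of the minimum in \eqref{lower} have order $(T/S)^{q/(q+1)}$. For large $T/S$ we have $t_1\le T-Sh_q$, and the term $CS$ is absorbed.

For the upper bounds, apply Theorem \ref{thm:upper} with $t_0=Sh_2$ for $q=2$, with $t_0=\lceil\sqrt{(S+\log T)T}\rceil$ for $q=1$, and with $t_0=\lceil\sqrt{T\log T}\rceil$ for $q=0$. In each case $(T/t_0)^q\le(T/S)^{q/(q+1)}$, so $h_q$ satisfies \eqref{dwell}. So does $t_0$, because $t_0\ge h_2$ for $q=2$, and $t_0^2\ge T\log T$ for $q\le1$.
\end{proof}

Since $h_2\ge h_1\ge h_0$, the upper bounds for $q=0$ and $q=1$ hold on the schedules that are hard for DeePO. Some rank condition is needed for this separation. If $m=1$, then $M_t/\|M_t\|=1$, and the three versions of Algorithm 1 coincide. Normalized DeePO then has regret $O(\sqrt{T\log T}+S)$ under a constant dwell time.

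\section{An explicit example}

The obstruction does not need an ill-conditioned plant. Take $n=m=2$, $A=0$ and $B=Q=R=W=I_2$. Then $K^*=0$ and $l^*=\delta/2$, so the setpoints $\delta_0=(1,0)$ and $\delta_1=(0,1)$ satisfy Assumption \ref{ass}.

Apply $u_t=l+e_t$ with $l=l_0^*$ and $e_t\sim\cN(0,\eps I_2)$. The excess cost is $4\eps$ per step, and the sample covariance tends to
$$\Lambda=\begin{bmatrix}ll^\top+\eps I_2&ll^\top\\ ll^\top&ll^\top+(1+\eps)I_2\end{bmatrix}.$$
The two coordinates decouple, and \eqref{schur} gives
\begin{align*}
\cM_2(\Lambda)&=\operatorname{diag}\big(1/26+O(\eps),\ \eps^2\big),\\
\cM_1(\Lambda)&=\operatorname{diag}\big(1/5+O(\eps),\ \eps\big).
\end{align*}
The first entry limits the stepsize. The second sets the speed in the direction that $\delta_1$ requires. At the usual probing level $\eps=T^{-1/2}$, this speed is of order $1/T$ for DeePO and $1/\sqrt T$ for the square-root parameterization.

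The same plant shows how the result bears on the reference-decoupled method of \cite{ky}. That method learns a policy $u=Kx+\mathsf L\delta$ whose optimal parameters do not depend on $\delta$. Its feedforward input jumps with the setpoint, so Theorem \ref{thm:lower} does not apply to it under setpoint changes. For a fixed $\delta$, however, the pair $[K~\mathsf L\delta]$ follows the recursion in \eqref{adm} with $q=2$ \cite[Lemma 4]{ky}. Take $\delta=(1,1)$ and retune $R$ from $I_2$ to $\operatorname{diag}(1,3)$. Then $l_0^*=(1/2,1/2)$ and $l_1^*=(1/2,1/4)$, so Assumption \ref{ass} holds. Under the conditions of Definition \ref{def:adm}, one such retuning forces the regret \eqref{single} on that method as well.

\section{Conclusion}

We determined the regret of online DeePO with bounded steps for multi-input LQT. Under Assumption \ref{ass}, with $S\ll T$ switches and a dwell time of order $(T/S)^{2/3}$, the best achievable order is $S^{1/3}T^{2/3}$. The excess over indirect policy gradient comes from the covariance parameterization and persists with exact gradients. For a fixed number of well-separated switches, the square-root parameterization restores the order $\sqrt T$ up to a factor $\sqrt{\log T}$.

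The lower bound concerns the unweighted sample covariance, and it weakens as the step bound $\Gamma$ grows. We have not determined the optimal regret with forgetting factors, with unrestricted stepsizes, or without a dwell time.

\begin{thebibliography}{99}

\bibitem{depersis} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, 2020.

\bibitem{dorfler} F. D\"orfler, P. Tesi, and C. De Persis, ``On the certainty-equivalence approach to direct data-driven LQR design,'' \emph{IEEE Trans. Autom. Control}, 2023.

\bibitem{deepo} F. Zhao, F. D\"orfler, A. Chiuso, and K. You, ``Data-enabled policy optimization for direct adaptive learning of the LQR,'' \emph{IEEE Trans. Autom. Control}, 2025.

\bibitem{pgac} F. Zhao, A. Chiuso, and F. D\"orfler, ``Policy gradient adaptive control for the LQR: Indirect and direct approaches,'' arXiv:2505.03706, 2025.

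\bibitem{kzy} S. Kang, F. Zhao, and K. You, ``Linear convergence of data-enabled policy optimization for linear quadratic tracking,'' arXiv:2410.05596, 2024.

\bibitem{ky} S. Kang and K. You, ``Direct data-driven linear quadratic tracking via policy optimization,'' arXiv:2605.15563, 2026.

\bibitem{sf} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.

\bibitem{cck} A. Cassel, A. Cohen, and T. Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{Proc. ICML}, 2020.

\bibitem{zs} I. Ziemann and H. Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' \emph{IEEE Trans. Autom. Control}, 2025.

\bibitem{lewis} F. L. Lewis, D. Vrabie, and V. L. Syrmos, \emph{Optimal Control}, 3rd ed. Wiley, 2012.

\bibitem{bcf} V. Breschi, A. Chiuso, and S. Formentin, ``Data-driven predictive control in a stochastic setting: A unified framework,'' \emph{Automatica}, 2023.

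\bibitem{ckm} A. Cohen, T. Koren, and Y. Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{Proc. ICML}, 2019.

\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.

\bibitem{zyb} F. Zhao, K. You, and T. Ba\c{s}ar, ``Global convergence of policy gradient primal-dual methods for risk-constrained LQRs,'' \emph{IEEE Trans. Autom. Control}, 2023.

\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.

\end{thebibliography}

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:ball}}

Choose a unit vector $v$ such that the row $v^\top N=[k^\top~k_0]$ has norm at least $\Delta/2$. Then $\|Nz\|\ge|k^\top x+k_0|$.

If $\|k\|\le\Delta/(8\beta)$, then $|k_0|\ge3\Delta/8$. Hence $|k^\top x+k_0|\ge\Delta/4$ whenever $\|z\|\le\beta$, and the event is empty for $a<\Delta/4$.

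Otherwise, $k^\top x+k_0$ is Gaussian with standard deviation at least $\sigma=\smin(W)^{1/2}\Delta/(8\beta)$. It lies in $[-a,a]$ with probability at most $a/\sigma$. The choice $a=\min\{\Delta/5,\sigma/20\}$ covers both cases.

\subsection{Proof of Lemma \ref{lem:land}}

There are finitely many tasks, so we fix one and drop its index. Let $\Sigma$ be the stationary state covariance under $\theta$, and let $\bar x,\bar u$ be the stationary means. Then
\begin{multline*}
J(\theta;F)=\tr\big((Q+K^\top RK)\Sigma\big)\\
+(\bar x-\delta)^\top Q(\bar x-\delta)+\bar u^\top R\bar u .
\end{multline*}
Since $\Sigma\succeq W\succ0$, the quantities $\Sigma$, $K$, $\bar x$, $\bar u$ and $l=\bar u-K\bar x$ are bounded on a sublevel set. The equation $\Sigma=W+(A+BK)\Sigma(A+BK)^\top$ passes to limit points, which are therefore stabilizing. This proves compactness.

The set of pairs $(\theta,F')$ such that $\theta$ stabilizes $F'$ is open. On it, $J$ and the stationary moment $\Phi_\theta=\bE zz^\top\succ0$ are smooth. By the implicit function theorem for the Riccati equation, $H$ and $\theta^*$ are smooth in $F'$ near $F$. For small $r$, the pairs in the lemma form a compact subset of this domain, which gives the derivative bounds.

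Below, all quantities refer to the model $F'$. Averaging \eqref{bellman} under the stationary law of $\theta$ gives
$$f(\theta;F')=\big\|H^{1/2}(\theta-\theta^*)\Phi_\theta^{1/2}\big\|_F .$$
This proves \eqref{growth}. It also proves \eqref{lip}, because the matrix inside the norm is smooth in $(\theta,F')$.

For \eqref{pl} we follow \cite{fazel,zyb}. Let $x^\top P_Kx+2g_\theta^\top x$ be the relative value function of $\theta$. Put $H_K=R+B^\top P_KB$ and
$$E=\big[\,H_KK+B^\top P_KA\quad H_Kl+B^\top g_\theta\,\big].$$
The policy gradient is $\nabla J=2E\Phi_\theta$ \cite{zyb,kzy}. The advantage of the input $\theta z+v$ over $\theta z$ is
$$2v^\top Ez+v^\top H_Kv\ge-\|Ez\|^2/\smin(R).$$
With $v=(\theta^*-\theta)z$, its average under the stationary law of $\theta^*$ equals $-f(\theta;F')^2$. Hence
$$f(\theta;F')^2\le\frac{\|\Phi_{\theta^*}\|}{4\,\smin(R)\,\smin(\Phi_\theta)^2}\,\|\nabla J\|_F^2 .$$
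The coefficient is bounded by compactness.

\subsection{Proof of Lemma \ref{lem:conc}}

We show that each of the four statements fails with probability at most $T^{-10}$. Statement \eqref{e1} follows from the chi-square tail bound and a union bound over at most $T^2$ intervals.

For \eqref{e2}, the matrix $D=[d_0~\cdots~d_{t_0-1}]$ is an affine function of the standard Gaussian vector $(W^{-1/2}w_s,e_s)_{s<t_0}$. Since $\theta^0$ is stabilizing, its Lipschitz constant in the Frobenius norm is bounded independently of $t_0$. The same then holds for $\smin(D)$. By the ergodic theorem, $\smin(D)^2/t_0$ converges almost surely. The limit is positive because both noises are nondegenerate. So the median of $\smin(D)$ is at least $c\sqrt{t_0}$ for large $t_0$. By Gaussian concentration, $\smin(D)$ falls below half of this value with probability at most $e^{-c't_0}\le T^{-10}$.

For \eqref{e3}, we use \cite[Theorem 1]{aps}. It states that if $d_s$ is predictable and the scalars $\upsilon_s$ are conditionally $\sigma$-sub-Gaussian, then, with probability at least $1-p$, for all $t$,
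\begin{multline*}
\Big\|(I+Z_t)^{-1/2}\sum_{s<t}d_s\upsilon_s\Big\|^2\\
\le\sigma^2\big(\log\det(I+Z_t)+2\log(1/p)\big).
\end{multline*}
Apply this to each coordinate of $w_s$ with $p=T^{-10}/n$.

For \eqref{e4}, note that $\bE\exp(\gamma\|w_s\|^2)\le\exp(2\gamma\tr W)$ for $0\le\gamma\le1/(4\|W\|)$. Put $\lambda=t_0\log T/(4\|W\|)$. The weight $\omega_s$ is determined before $w_s$ is drawn, and $\lambda\omega_s\le1/(4\|W\|)$. Hence
$$\exp\Big(\lambda\sum_{s=t_0}^{t-1}\omega_s\big(\|w_s\|^2-2\tr W\big)\Big)$$
is a supermartingale that starts at $1$. By Ville's inequality, it stays below $T^{10}$ with probability at least $1-T^{-10}$. Since $10(\log T)/\lambda=40\|W\|/t_0$, this is \eqref{e4}.

\end{document}
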